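\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ch}{\mathcal{H}}
\newcommand{\cs}{\mathcal{S}}

\title{A Short Proof of the Nesting Number Lower Bound for Pliable Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In pliable index coding (PICOD), a server broadcasts to clients that each know some of its messages and will accept any one new message. For zero-error schemes, linear or not, Sowjanya and Krishnan stated the inequalities $\beta\geq\tau_2\geq\tau_1\geq\eta$. Here $\beta$ is the optimal length, $\tau_1$ and $\tau_2$ are the decoding-chain bounds of Ong et al., and $\eta$ is the nesting number of the side-information hypergraph. We give a short, self-contained proof of all three inequalities. The main one, $\tau_1\geq\eta$, follows from a single observation: a decoding chain that skips messages only inside the side-information set of a client can leave that set only by decoding. A separate short argument shows that $\tau_1=\eta$, and that this value can be computed in $O(mn^2)$ operations for $m$ messages and $n$ clients.
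\end{abstract}

\section{Introduction}
\label{sec:intro}
Brahma and Fragouli \cite{BF} proposed \emph{pliable index coding} (PICOD) as a relaxation of the index coding problem of Birk and Kol \cite{BK}. In both problems, a server holding $m$ messages broadcasts without noise to $n$ clients, each of which already knows some of the messages. An index coding client asks for a prescribed message, whereas a PICOD client accepts any message it lacks. The quantity of interest is the least number $\beta$ of broadcast symbols that serves every client.

On the achievability side, Song and Fragouli \cite{SF} construct schemes of length $O(\log^2 n)$ in polynomial time. Other constructions use colorings and vertex degrees of a hypergraph attached to the problem \cite{KMK,SSK}.

On the converse side, the basic tool is the acyclic-subgraph bound for index coding \cite{BBJK,NTZ}. Liu and Tuninetti \cite{LT} obtained tight converses for several symmetric families of PICOD problems. For arbitrary problems, Ong et al.\ introduced decoding chains with skipped messages, which give a bound $\tau_1$ \cite{OVK} and a refinement $\tau_2$ \cite{OVKS}; see also \cite{OVSK}. Sowjanya, Subramanian and Krishnan \cite{SSK} bounded $\beta$ using binary trees of nested request sets. Sowjanya and Krishnan \cite{SK} generalized these trees to \emph{nested collections} of side-information sets, whose greatest length is the \emph{nesting number} $\eta$. The main theorem of \cite{SK} is that $\beta\geq\tau_2\geq\tau_1\geq\eta$.

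This note gives a simpler proof of that theorem. The only earlier argument we know for $\tau_1\geq\eta$ is \cite[Appendix~A]{SK}. It trims the collection, passes to a smaller PICOD problem, selects an extremal sequence of clients, and then fits a decoding chain to that sequence. We need none of these steps. We let the chain run, skipping only inside one client of the current level, and move up a level when the chain leaves that client. The first two inequalities, which \cite{SK} quotes from \cite{OVKS}, are also proved here, so no outside result is used.

Several ingredients are due to others. Advancing one level for each decoded message is the idea behind \cite[Theorem~2]{SSK}, which bounds $\beta$ by the narrower tree parameter and does not concern $\tau_1$. Skipped messages are chosen strategically in \cite{OVK,OVKS}, there in order to avoid absent clients. Our proof of $\beta\geq\tau_2$ is the usual acyclic converse, with the skipped messages handed to the decoder as explained in \cite[Section~IV-C]{OVSK}. What we add is the skipping rule above, together with the choice of the next client from the index by which the chain actually leaves.

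Section~\ref{sec:model} fixes the model. Subsection~\ref{subsec:chains} defines $\tau_1$ and $\tau_2$. Subsection~\ref{subsec:nesting} states the bound (Theorem~\ref{thm:main}) and compares the two arguments on an example, which also exposes a gap in the earlier one. Subsection~\ref{subsec:exact} shows that $\tau_1=\eta$ and computes this value (Theorem~\ref{thm:exact}). Section~\ref{sec:conclusion} concludes. The proofs are in the appendices, and that of Theorem~\ref{thm:main} needs only the definitions.

\emph{Notation:} We write $[m]=\{1,\dots,m\}$, and $\mathbb{F}_q$ for the field of order $q$. For $b\in\mathbb{F}_q^m$ and $S\subseteq[m]$, we put $b_S=(b_j)_{j\in S}$.

\section{System Model and Hypergraph Representation}
\label{sec:model}
A PICOD problem is a hypergraph $\ch$ on the vertex set $[m]$ whose edge set $\cs$ consists of $n\geq 1$ proper subsets of $[m]$. The server holds a message vector $b\in\mathbb{F}_q^m$. Each edge $S\in\cs$ is a \emph{client}, which knows $b_S$. A \emph{decoding choice} is a function $D$ that assigns to each client $S$ an index $D(S)\in[m]\setminus S$.

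A \emph{scheme} of length $\ell$ over $\mathbb{F}_q$ consists of a map $E:\mathbb{F}_q^m\to\mathbb{F}_q^\ell$, not necessarily linear, and a decoding choice $D$, such that $b_{D(S)}$ is a function of $(E(b),b_S)$ for every client $S$. Thus, as in \cite{OVK,OVKS,SK}, decoding is error-free and the decoded index does not depend on $b$. The least length of a scheme over any finite field is denoted by $\beta(\ch)$.

\section{The Lower Bound on $\beta(\ch)$ from Nested Side-Information Sets}
\label{sec:bound}

\subsection{The decoding-chain converses of \cite{OVK,OVKS}}
\label{subsec:chains}
Call a proper subset of $[m]$ \emph{present} if it belongs to $\cs$, and \emph{absent} otherwise. Fix a decoding choice $D$. A \emph{chain} for $D$ starts from $C=\emptyset$ and adds one new index to $C$ at each step, until $C=[m]$. The permitted steps are as follows.
\begin{itemize}
\item \emph{Rule A:} If $C$ is present, add $D(C)$. This step is a \emph{hit} at the client $C$.
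\item \emph{Rule B:} If $C$ is absent, add any index outside $C$. This index is \emph{skipped}.
\item \emph{Option B$'$:} If $C$ is absent, one may instead add $D(S)$, for any client $S\subsetneq C$ with $D(S)\notin C$.
\end{itemize}
A chain is \emph{basic} if it uses only Rules A and B. One of these two rules applies to every $C\neq[m]$, so a partial chain can always be completed. For a chain $C_D$, let $\tau(C_D)$ be the number of indices that are not skipped. For a basic chain, this is the number of hits. The bounds of \cite{OVK} and \cite{OVKS} are, respectively,
\begin{align*}
\tau_1(\ch)&=\min_D\ \max_{C_D\text{ basic}}\tau(C_D),\\
\tau_2(\ch)&=\min_D\ \max_{C_D}\ \tau(C_D).
\end{align*}

\subsection{The bound via nested collections of $\ch$}
\label{subsec:nesting}

\begin{definition}[{\cite[Definition 1]{SK}}]
\label{def:nested}
A \emph{nested collection} of length $L$ is a list of non-empty families $\cs_1,\dots,\cs_L\subseteq\cs$, called \emph{levels}, such that whenever $i<L$, $S\in\cs_i$ and $j\in[m]\setminus S$, some member of $\cs_{i+1}$ contains $S\cup\{j\}$. The \emph{nesting number} $\eta(\ch)$ is the greatest length of a nested collection.
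\end{definition}

\begin{remark}
As in \cite{SK}, levels may overlap. Their non-emptiness is implicit there. Every nested collection contains a strictly increasing sequence of $L$ clients, so $1\leq\eta(\ch)\leq m$.
\end{remark}

The following is \cite[Theorem~1]{SK}. We prove it in Appendix~\ref{app:main}.

\begin{theorem}
\label{thm:main}
Every PICOD problem $\ch$ satisfies
\[
\beta(\ch)\geq\tau_2(\ch)\geq\tau_1(\ch)\geq\eta(\ch).
\]
\end{theorem}

The difficulty in the last inequality is that Rule A is compulsory. A chain heading for a chosen client $T$ may meet another client first and be forced out of $T$. Our proof accepts this. The forced step is itself a hit, and Definition~\ref{def:nested} supplies a client on the next level for \emph{every} index outside $T$, not only for $D(T)$.

\begin{example}
\label{ex:small}
Let $m=3$ and $\cs=\{\emptyset,\{1\},\{1,2\},\{1,3\}\}$, with levels $\cs_1=\{\{1\}\}$ and $\cs_2=\{\{1,2\},\{1,3\}\}$. Suppose that $D(\emptyset)=2$ and $D(\{1\})=3$. Following the demands through the levels suggests hitting $\{1\}$ and then $\{1,3\}$. No chain hits either, since every chain begins with the index $2$.

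Our construction starts inside $T_1=\{1\}$ and leaves it at once, by the hit at $\emptyset$. It then takes $T_2=\{1,2\}$, skips $1$, and leaves $T_2$ by a second hit. Sending $b_2$ and $b_3$ serves all clients, so the four parameters all equal $2$. \hfill$\blacksquare$
\end{example}

For comparison, the argument in \cite[Appendix~A]{SK} first retains only the largest successors in each level, and discards all other clients. Starting from a level-$1$ client $S$, it then repeatedly replaces $S$ by a smallest remaining client containing $S\cup\{D(S)\}$. It asserts that this produces at least $L$ clients. The next example shows that this intermediate assertion can fail.

\begin{example}
\label{ex:gap}
Let $m=6$, $U=\{1,2\}$ and $V=\{3,4,5,6\}$. Let the clients be the members of the nested collection
\begin{align*}
\cs_1&=\{\emptyset\},\qquad \cs_2=\{U,V\},\\
\cs_3&=\{U\cup\{v\}:v\in V\}\cup\{V\cup\{u\}:u\in U\}.
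\end{align*}
In Definition~\ref{def:nested}, each pair $(S,j)$ has exactly one successor here, and every client of levels $2$ and $3$ arises in this way. Hence trimming removes nothing. Suppose that $D(\emptyset)=3$. The smallest client containing $3$ is $\{1,2,3\}$, which lies in no other client. The sequence of smallest clients therefore stops after two terms, although $L=3$.

Our construction takes $T_2=V$ and skips $4,5,6$. It hits $\emptyset$, then $V$, and then $V\cup\{D(V)\}$. \hfill$\blacksquare$
\end{example}

\subsection{Using Theorem~\ref{thm:main}: exact computation of $\tau_1(\ch)$ and $\eta(\ch)$}
\label{subsec:exact}
Algorithm~1 of \cite{SK} finds a nested collection that need not be a longest one, and the definition of $\tau_1(\ch)$ ranges over all decoding choices. Both parameters can nevertheless be read off one recursion. For the clients $S$, in order of decreasing size, define
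\begin{equation}
\label{eq:rank}
r(S)=1+\min_{j\in[m]\setminus S}\ \max_{\substack{S'\in\cs\\ S\cup\{j\}\subseteq S'}} r(S'),
\end{equation}
where an empty maximum is $0$. The following result, proved in Appendix~\ref{app:exact}, is new to our knowledge.

\begin{theorem}
\label{thm:exact}
Every PICOD problem $\ch$ satisfies
\[
\tau_1(\ch)=\eta(\ch)=\max_{S\in\cs}r(S).
\]
Given the list of the $n$ clients, this value can be computed in $O(mn^2)$ operations.
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}
The nesting number bound follows from skipping only inside a client of the current level, since each level then costs the chain a hit. The resulting inequality $\tau_1\geq\eta$ is always an equality, so the bound of \cite{OVK} can be computed in time polynomial in $m$ and $n$. The refined bound $\tau_2$ can be strictly larger \cite{OVKS}, and we have not addressed the complexity of computing it.

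\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\emph{Proof that $\tau_1(\ch)\geq\eta(\ch)$.}
Fix a decoding choice $D$ and a nested collection of length $L=\eta(\ch)$. We build a basic chain in $L$ rounds, each ending in a hit. Round $i$ starts with a client $T_i\in\cs_i$ that contains the current set $C$. In round $1$ we have $C=\emptyset$, so any $T_1\in\cs_1$ will do.

In round $i$, extend the chain, \emph{skipping only indices in $T_i$}, until an index $j\notin T_i$ is added. A step is always available while $C\subseteq T_i$: if $C$ is present, use Rule A, and if $C$ is absent, then $C\neq T_i$ and we can skip an index in $T_i\setminus C$. Since $C$ grows, the round ends. Its last index $j$ lies outside $T_i$, so it was added by a hit. Now $C\subseteq T_i\cup\{j\}$, so for $i<L$, Definition~\ref{def:nested} gives a client $T_{i+1}\in\cs_{i+1}$ containing $C$.

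After round $L$, finish the chain by Rules A and B in any way. It has at least $L$ hits, and $D$ was arbitrary.

\smallskip
\emph{Proof that $\tau_2(\ch)\geq\tau_1(\ch)$.}
For each $D$, the maximum in $\tau_2(\ch)$ is over all chains, including the basic ones.

\smallskip
\emph{Proof that $\beta(\ch)\geq\tau_2(\ch)$.}
Take a scheme $(E,D)$ of length $\ell$ over $\mathbb{F}_q$ and any chain for $D$, with $t$ non-skipped indices. Each of these indices is $D(S)$ for a client $S$ all of whose indices come earlier in the chain. Given $E(b)$ and the $m-t$ skipped messages, we can therefore recover all of $b$, in the order of the chain. Hence $q^m\leq q^{\ell}q^{m-t}$, that is, $\ell\geq t$. Maximizing over the chains for $D$ gives $\ell\geq\tau_2(\ch)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}
Put $L=\max_{S\in\cs}r(S)$. By Theorem~\ref{thm:main}, the equalities follow once we show that $\tau_1(\ch)\leq L\leq\eta(\ch)$.

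Let $D(S)$ be an index attaining the minimum in \eqref{eq:rank}. If a basic chain for $D$ hits $S$ and later hits $S'$, then $S\cup\{D(S)\}\subseteq S'$, so $r(S')\leq r(S)-1$. As $r$ takes values in $[L]$, the chain has at most $L$ hits. Thus $\tau_1(\ch)\leq L$.

Next, let $\cs_i=\{S\in\cs:r(S)\geq L-i+1\}$ for $i\in[L]$. These families are non-empty. If $i<L$, $S\in\cs_i$ and $j\notin S$, then the inner maximum in \eqref{eq:rank} is at least $L-i\geq 1$. So some client $S'\supseteq S\cup\{j\}$ has $r(S')\geq L-i$, which means $S'\in\cs_{i+1}$. The families form a nested collection, and $L\leq\eta(\ch)$.

To evaluate \eqref{eq:rank}, process the clients in order of decreasing size. For the current client $S$, keep a running maximum for each $j\notin S$, initially $0$. For each earlier client $S'$, test whether $S\subseteq S'$, and if so use $r(S')$ to update the maxima for all $j\in S'\setminus S$. Each pair $(S,S')$ costs $O(m)$ operations, for a total of $O(mn^2)$. \hfill$\blacksquare$

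\end{document}
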